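# Analytic Neural Networks Converge from Every Initial Value under a Local, Model-Free Event Trigger with a Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study analytic neural networks in which each neuron holds its synaptic feedback constant between its own triggering times. Zheng, Yi, Lu and Chen obtained convergence outside a null set of initial values, under a rule that involves all neurons and a threshold constrained by the trajectory. We give a rule with no network-dependent parameter, in which a neuron uses only its own state, output and synaptic input. The cost may be any analytic function. The activations may be logistic, saturating-linear, or any bounded nondecreasing continuous piecewise analytic functions satisfying a tail condition. Under this rule every trajectory converges to an equilibrium, and the inter-event times have a positive lower bound that depends on the network but not on the initial value. If a bound $\kappa$ on the slope-scaled Hessian of the cost is known, any dwell time below $\pi/(2\kappa)$ can be prescribed, and $\pi/2$ cannot be replaced by a constant larger than $2$. We also show that the exceptional set in the theorem of Zheng et al. is empty.

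**Index Terms.** Analytic neural network, event-triggered rule, dwell time, Łojasiewicz inequality, adaptive sampling.

## I. Introduction

A recurrent neural network that serves as an associative memory or an optimizer delivers its answer as the limit of a trajectory. Convergence is therefore the first property to establish. We consider the system
$$\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x),\tag{1}$$
where $x,\theta\in\mathbb R^n$, the matrices $D=\operatorname{diag}(d_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$ have positive diagonal entries, $g$ acts coordinatewise, and $f$ is analytic.

For $f(y)=-\frac12y^\top\Omega y$ with $\Omega$ symmetric, (1) is the Hopfield network [1] if the activations are sigmoids, and the symmetric cellular network [2] if they are saturating-linear. The equilibria may form a continuum, so a decreasing energy does not by itself give convergence. Forti and Tesi [3] overcame this by bounding the length of trajectories with the Łojasiewicz inequality [4].

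System (1) refreshes every feedback continuously. In the spirit of event-triggered control [5], Zheng, Yi, Lu and Chen [6] let each neuron refresh its feedback only at its own triggering times; see also [7]. Their main theorem gives convergence for logistic activations outside a null set of initial values. The threshold of each neuron involves the velocities and clocks of all $n$ neurons. It also contains a constant $\gamma$, whose square must be smaller than the ratio of the least to the greatest activation slope along the trajectory. No fixed $\gamma$ meets this requirement for almost every initial value (Example 2).

This paper removes these restrictions. Under Assumption 1 below, which includes all networks of [6], we prove the following.

1. A single rule, using only each neuron's own signals and no knowledge of the network, makes every trajectory converge. Its dwell time is uniform over all initial values in $\mathbb R^n$ (Theorem 1). It can be run without monitoring the synaptic input between events (Corollary 1).
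2. If a bound $\kappa$ on the slope-scaled Hessian is known, any dwell time below $\pi/(2\kappa)$ can be prescribed. Otherwise, with initial waiting time $T$, the guaranteed dwell time approaches $\min\{T,\pi/(2\kappa)\}$ as the adaptation gain tends to zero (Theorem 2). The constant $\pi/2$ cannot be raised above $2$ (Example 1).
3. A second model-free rule retains the Łojasiewicz convergence rates. For this rule we obtain a dwell time, depending on the trajectory, when the exponent is $1/2$ (Theorem 3).
4. For the original rule of [6], no initial value has to be excluded (Theorem 4).

In earlier decentralized schemes, a waiting time is computed from the model [8], [9], or the triggers use a known Lipschitz constant of a convex cost [10]. The closest idea to our adaptation is that of Ilchmann, Ke and Logemann [11], who tune a single sampling period for an exponentially stable feedback loop. Coordinatewise tuning by accumulated activity is the principle of AdaGrad [12]. Convergence of the iterates of such methods is known for convex problems [13], [14] and for variationally stable games [15].

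The difficulty here is that a neuron may stop adapting while it still samples too slowly for the energy to decrease. Łojasiewicz arguments with errors [16], [17] assume a decay condition on those errors. Our rule must enforce such a condition without knowing the Łojasiewicz exponent. The whole network must then inherit the *same* condition, or the other neurons would adapt forever. Propositions 2 and 3 close this loop, and they are the main new step. We borrow local relative thresholds from [18], internal trigger variables from [19], the clock-dependent storage function of Proposition 1 from [20], and desingularizing functions from [21].

Section II gives the setting and four lemmas. Section III states and proves the theorems. Section IV treats discrete-time monitoring, Section V contains examples, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\partial_if=[\nabla f]_i$, and $d_{\max}=\max_i d_i$. The letter $C$ denotes a positive constant that may change from line to line.

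## II. Preliminaries and Problem Formulation

The following assumption is in force throughout.

**Assumption 1.**

- **(A1)** Each $g_i$ is continuous, bounded and nondecreasing. Finitely many breakpoints divide $\mathbb R$ into closed intervals, on each of which $g_i$ agrees with a function analytic on a neighborhood of that interval.
- **(A2)** $f$ is analytic on a neighborhood of $Y=\prod_i[\inf g_i,\sup g_i]$.
- **(A3)** There is $C$ such that, for all sufficiently large $|s|$,
$$s^2g_i'(s)\le C,\qquad \int_{|s|}^\infty \tau\, g_i'(\tau\operatorname{sgn}s)\,d\tau\le Cs^2g_i'(s).$$

The logistic function $1/(1+\mathrm e^{-s})$ used in [6] satisfies (A1) and (A3). So do $\tanh s$ and the saturating-linear function $(|s+1|-|s-1|)/2$.

Neuron $i$ fires at times $0=t_0^i<t_1^i<\cdots$. We put $t_{k+1}^i=\infty$ if $t_k^i$ is its last event. As in [6], the dynamics are
$$\dot x_i(t)=F_i(t):=-d_ix_i(t)-\partial_if\big(y(t_k^i)\big)+\theta_i,\qquad t\in[t_k^i,t_{k+1}^i),\tag{2}$$
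with $y_i=g_i(\lambda_ix_i)$. Define
$$G_i(x)=-d_ix_i-\partial_if(y)+\theta_i,\qquad e_i(t)=\partial_if\big(y(t)\big)-\partial_if\big(y(t_k^i)\big).$$
Then $F=G+e$, and the equilibrium set is $\mathcal S=\{x:G(x)=0\}$.

**Definition 1.** System (2) is *completely stable* under a rule if, for every $x(0)\in\mathbb R^n$, the event times have no finite accumulation point and $x(t)$ converges to a point of $\mathcal S$. A *dwell time* is a number $\eta>0$ with $t_{k+1}^i-t_k^i\ge\eta$ for all $i,k$.

Let $p_i(s)=\lambda_ig_i'(\lambda_is)$, using the right derivative at breakpoints, and abbreviate $p_i(x_i)$ to $p_i$. Fix positive numbers $\bar p_i\ge\sup_s p_i(s)$ and $\kappa$ such that
$$\big\|\bar P^{1/2}\,\nabla^2f(y)\,\bar P^{1/2}\big\|\le\kappa\quad(y\in Y),\qquad \bar P=\operatorname{diag}(\bar p_i).$$
For logistic activations one may take $\bar p_i=\lambda_i/4$. The *activity* of neuron $i$, the total activity and the *residual* are
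$$u_i=\dot x_i\dot y_i=p_iF_i^2,\qquad u=\sum_iu_i,\qquad R(x)=\Big(\sum_ip_iG_i^2\Big)^{1/2}.$$
We use the usual energy
$$L(x)=f(y)-\theta^\top y+\sum_id_i\int_0^{x_i}s\,p_i(s)\,ds.$$

Between its events, $x_i$ is strictly monotone or constant. Hence $x$, $y$ and $L(x)$ are piecewise $C^1$ in time as long as events do not accumulate. Differential relations are understood outside a locally finite set of times. Since $\partial_iL=-p_iG_i$,
$$\dot L=\sum_i(-u_i+p_iF_ie_i).\tag{3}$$
The trajectories in this section are assumed to have no finite accumulation of events.

**Lemma 1.** *$L$ extends continuously to $[-\infty,\infty]^n$, and so is bounded. There are constants $M,U$, depending only on the network, such that every trajectory of (2) satisfies*
$$|x_i(t)|\le\max\{|x_i(0)|,M/d_i\},\qquad |e_i(t)|\le2M,\qquad u_i(t)\le U.$$

*Proof.* By (A3), $sp_i(s)$ is integrable, which gives the first claim. Let $M=\max_{i}\max_{y\in Y}|\theta_i-\partial_if(y)|$. The bound on $e_i$ is immediate. Between events, $x_i$ moves toward a point of $[-M/d_i,M/d_i]$. Finally, $u_i\le\sup_sp_i(s)(d_i|s|+M)^2$, which is finite by (A1) and (A3). ∎

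The Łojasiewicz inequality [4] states that, if $H$ is real analytic near $\bar x$, then $|H(x)-H(\bar x)|^\nu\le C\|\nabla H(x)\|$ near $\bar x$ for some $\nu\in[1/2,1)$. We need a version that holds up to infinity.

**Lemma 2.** *(a) Each $\bar x\in[-\infty,\infty]^n$ has an exponent $\nu\in[1/2,1)$ such that*
$$|L(x)-L(\bar x)|^\nu\le C\,R(x)\quad\text{for all }x\in\mathbb R^n\text{ near }\bar x.\tag{4}$$
*(b) There are a finite nonempty set $\mathcal C\subset\mathbb R$ and $\nu\in[1/2,1)$ such that*
$$\operatorname{dist}(L(x),\mathcal C)^\nu\le C\,R(x)\quad\text{for all }x\in\mathbb R^n.\tag{5}$$

*Proof.* (a) We work where $|L(x)-L(\bar x)|\le1$, so the exponent may always be increased. Let $J=\{i:\bar x_i=\pm\infty\}$ and let $I$ be its complement. It suffices to treat each of the finitely many regions obtained by choosing $x_i\ge\bar x_i$ or $x_i<\bar x_i$ for every $i\in I$.

On such a region, $H(x_I)=L(x_I,\bar x_J)$ is the restriction of a function analytic near $\bar x_I$. Hence
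$$|H(x_I)-L(\bar x)|^\nu\le C\|\nabla H(x_I)\|,$$
where both sides vanish if $I$ is empty. Put
$$\zeta=\sum_{i\in J}\Big|\int_{x_i}^{\bar x_i}s\,p_i(s)\,ds\Big|.$$
Near $\bar x$ we have $\zeta\le1$, and $|x_i|\ge1$ for $i\in J$. Replacing $x_J$ by $\bar x_J$ therefore changes $y$ by at most $\zeta$, and
$$|L(x)-H(x_I)|+\|\nabla_IL(x)-\nabla H(x_I)\|\le C\zeta.$$

For $i\in J$ we also have $|G_i|\ge d_i|x_i|/2$ near $\bar x$. Thus (A3) gives $\zeta\le C\sum_{i\in J}x_i^2p_i\le CR^2$, and so $\zeta\le\zeta^\nu\le\zeta^{1/2}\le CR$. Since $\|\nabla_IL\|\le CR$,
$$|L(x)-L(\bar x)|^\nu\le C\zeta^\nu+C\big(\|\nabla_IL(x)\|+\zeta\big)\le CR(x).$$

(b) Cover the compact space $[-\infty,\infty]^n$ by finitely many neighborhoods from (a). Take the largest exponent, and let $\mathcal C$ consist of the values of $L$ at their centers. ∎

**Lemma 3.** *Suppose that $\int_0^\infty\sqrt u\,dt<\infty$. Suppose also that each neuron either fires infinitely often or satisfies $|e_i|\le|F_i|/2$ for all large $t$. Then $x$ has finite length and converges to a point of $\mathcal S$.*

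*Proof.* Since $|\dot y_i|\le\sqrt{\bar p_iu_i}$, the output $y$ has finite length. Between the events of neuron $i$ we have $\dot F_i=-d_iF_i$. The absolute values of the jumps of $F_i$ sum to at most $C\int_0^\infty\|\dot y\|\,dt$. Hence
$$d_i\int_0^\infty|F_i|\,dt\le|F_i(0)|+C\int_0^\infty\|\dot y\|\,dt<\infty,$$
and $x$ has finite length and a limit $x^*$.

If neuron $i$ fires infinitely often, then $e_i\to0$ because $y$ converges. Otherwise $F_i$ decays exponentially after the last event, and again $e_i\to0$. Thus $F_i\to G_i(x^*)$, and this limit is zero because $F_i$ is integrable. ∎

The next lemma is the classical length argument; compare [3]. Its constants may depend on the trajectory.

**Lemma 4.** *Let $Z$ be locally absolutely continuous and let $N\ge0$ be measurable. Suppose that, for some $c>0$ and almost all $t$,*
$$\dot Z\le-cN^2,\qquad \sqrt u+R\le CN,\qquad 0\le Z-L(x)\le C\min\{1,N^2\}.$$
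*Then $\int_0^\infty N\,dt<\infty$. If also $x(t)\to x^*$ and (4) holds at $x^*$ with exponent $\nu$, then*
$$\|y(t)-g(\Lambda x^*)\|=\begin{cases}O(\mathrm e^{-\delta t})\ \text{ for some }\delta>0,&\nu=1/2,\\ O\big(t^{-(1-\nu)/(2\nu-1)}\big),&\nu>1/2.\end{cases}\tag{6}$$
*For $\nu=1/2$, the tail $\int_t^\infty u$ also decays exponentially.*

*Proof.* $Z$ decreases to a finite limit $Z_\infty$, so $N^2$ is integrable. With the exponent of (5), the hypotheses give $\operatorname{dist}(Z,\mathcal C)^\nu\le CN$. Hence $Z_\infty\in\mathcal C$, and $z=Z-Z_\infty$ satisfies $z^\nu\le CN$ for large $t$.

While $z>0$, it follows that $\frac d{dt}z^{1-\nu}\le-N/C$. If $z$ reaches zero, then $N=0$ almost everywhere afterwards. In both cases, for large $t$,
$$\int_t^\infty N\le Cz(t)^{1-\nu},\qquad \int_t^\infty N^2\le Cz(t),\qquad \dot z\le-z^{2\nu}/C.$$

If $x(t)\to x^*$, then $Z_\infty=L(x^*)$ because $Z-L(x)$ is integrable. The same estimates then hold with the exponent of (4) at $x^*$. Integrating the last inequality and using $\|\dot y\|\le CN$ proves the remaining claims. ∎

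## III. Event-Triggered Synaptic Feedbacks and Complete Stability

### A. Event-trigger rule

Define
$$\chi(0)=0,\qquad \chi(s)=s(2-\log s)^2\ \ (0<s\le1),\qquad \chi(s)=4\ \ (s\ge1).$$
On $(0,1]$, the derivative $\chi'(s)=(2-\log s)(-\log s)$ decreases to zero. So $\chi$ is nondecreasing and concave, and hence subadditive. Its square is Lipschitz. The two properties that motivate this choice are
$$\chi(s)\le C_\nu s^\nu\quad(s\ge0,\ 0<\nu<1),\qquad \Phi(s):=\int_0^s\frac{d\tau}{\chi(\tau)}<\infty.\tag{7}$$
Indeed $\Phi(s)=1/(2-\log s)$ on $(0,1]$.

Each neuron carries two scalar variables driven by its own activity:
$$\dot b_i=u_i-\chi(b_i)^2,\quad b_i(0)=1;\qquad\qquad \dot a_i=\chi(b_i),\quad a_i(0)=0.\tag{8}$$
The variable $b_i$ is a slowly fading trace of the activity. It stays positive because $\chi^2$ is Lipschitz and vanishes at zero.

Choose nondecreasing *rate functions* $r_i:[0,\infty)\to(0,\infty)$. When it fires, neuron $i$ sets the *refractory period*
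$$h_k^i=1/r_i\big(a_i(t_k^i)\big).\tag{9}$$
Its next event must satisfy two conditions:

- **(R1)** $t_{k+1}^i\ge t_k^i+h_k^i$;
- **(R2)** $|e_i(t)|\le\frac12|F_i(t)|$ for all $t\in[t_k^i+h_k^i,\,t_{k+1}^i)$.

The latest permitted choice is the event-triggered rule
$$t_{k+1}^i=\inf\big\{t\ge t_k^i+h_k^i:\ |e_i(t)|>\tfrac12|F_i(t)|\big\}.\tag{10}$$
Since $a_i(t)\le4t$, every refractory period begun by time $t$ has length at least $1/r_i(4t)$. Events therefore cannot accumulate, and the trajectory exists for all $t\ge0$.

**Theorem 1.** *Let Assumption 1 hold, and let $\sup r_i>2\kappa/\pi$ for all $i$. Then there are $\eta>0$ and $0<l<\infty$, depending only on the network and the $r_i$, with the following property. For every $x(0)\in\mathbb R^n$ and all event times obeying (8), (9), (R1) and (R2):*

1. *$t_{k+1}^i-t_k^i\ge\eta$ for all $i,k$;*
2. *$\int_0^\infty\big(\|\dot y\|+R(x)\big)\,dt\le l$;*
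3. *$x(t)$ has finite length and converges to a point of $\mathcal S$.*

*In particular, rule (8)–(10) with $r_i(a)=1+a$ makes every network satisfying Assumption 1 completely stable, with a dwell time independent of the initial value.*

**Remark 1.** Neuron $i$ uses only $\dot x_i$, $\dot y_i$ and its scalar synaptic input $\partial_if(y)$. If $r_i$ is unbounded, it needs no information about $n$, $f$, $\kappa$, the Łojasiewicz exponent or the clocks of other neurons. As in [6], stability here means convergence. The energy may rise while the rates adapt.

**Remark 2.** If the $r_i$ are unbounded, (A3) can be dropped, at the price that $\eta$ and $l$ depend on a bound for $\|x(0)\|$. The bound on $x_i$ in Lemma 1 does not use (A3). So we may make each $g_i$ constant on both sides of a large interval without changing the trajectories concerned, and then (A3) holds.

Theorem 1 follows from three propositions. Put $T=\max_i1/r_i(0)$ and fix $h\in(0,\pi/(2\kappa))$. Neuron $i$ is *refractory* at time $t$ if $t\in[t_k^i,t_k^i+h_k^i)$ for some $k$. It is *slow* if, in addition, $h_k^i>h$. Let
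$$w(t)=\sum_{i\text{ slow at }t}u_i(t).$$
In Propositions 1–3, all constants depend only on the network, $h$ and $T$.

The first proposition shows that a modified energy can be raised only by slow neurons. It does not use (8).

**Proposition 1.** *Let the event times satisfy (R1) and (R2) with $0<h_k^i\le T$, and have no finite accumulation point. Then there are a constant $c\in(0,1)$, a continuous piecewise $C^1$ function $E$ with $E(0)=L(x(0))$, and a piecewise continuous function $v\ge u$, such that*
$$\dot E\le-2cv+Cw,\qquad R^2\le\tfrac94v,\qquad 0\le E-L(x)\le C\min\{1,v\}.\tag{11}$$

*Proof.* Choose $\mu\in(0,1)$ with $\kappa h/\mu<\pi/2$. Put $\xi_i=\sqrt{\bar p_i}\,e_i$ and $q=\bar P^{1/2}\nabla^2f(y)\dot y$. Between events $\dot\xi_i=q_i$, and
$$\|q\|^2\le\kappa^2\sum_i\dot y_i^2/\bar p_i\le\kappa^2u.\tag{12}$$

During a refractory period of neuron $i$, let
$$\rho=\min\Big\{1,\frac h{h_k^i}\Big\},\qquad \varphi(t)=\tan\frac{\rho\kappa\,(t_k^i+h_k^i-t)}{\mu},\qquad Q_i=\frac{\rho\,\varphi\,\xi_i^2}{2\kappa}.$$
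At all other times let $Q_i=0$. We have $\rho\ge\rho_0:=\min\{1,h/T\}$ and $0\le\varphi\le\tan(\kappa h/\mu)$. The function $Q_i$ is continuous, because $\xi_i=0$ at the start of the period and $\varphi=0$ at its end. Within the period, Young's inequality gives
$$\dot Q_i=-\frac{\rho^2}{2\mu}(1+\varphi^2)\xi_i^2+\frac{\rho\varphi}{\kappa}\xi_iq_i\le-\frac{\rho^2}{2\mu}\xi_i^2+\frac{\mu}{2\kappa^2}q_i^2.$$

For a refractory neuron,
$$p_iF_ie_i\le\sqrt{u_i}\,|\xi_i|\le\frac{u_i}{2\rho^2}+\frac{\rho^2\xi_i^2}{2},$$
and $\rho=1$ unless the neuron is slow. For any other neuron, (R2) gives $p_iF_ie_i\le u_i/2$.

Set $E=L(x)+\sum_iQ_i$ and $v=u+\sum_{i\text{ refractory}}\xi_i^2$. By (3) and (12),
$$\dot E\le-\frac{1-\mu}2\,u-\frac{\rho_0^2}2\Big(\frac1\mu-1\Big)\sum_{i\text{ refractory}}\xi_i^2+\frac{w}{2\rho_0^2}.$$
This gives the first inequality in (11), with $c=\rho_0^2(1-\mu)/4$.

Next, $p_iG_i^2=p_i(F_i-e_i)^2$ is at most $2u_i+2\xi_i^2$ for a refractory neuron and at most $9u_i/4$ otherwise. This gives the second inequality. The third follows because $\varphi$ and $\xi_i$ are bounded. ∎

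From now on, assume (8) and (9), and let $A\ge0$ satisfy
$$r_i(A)\ge1/h\quad\text{for all }i.\tag{13}$$
The adaptation limits what the neurons can do while they are slow.

**Proposition 2.** *There is a positive, locally absolutely continuous function $B$ such that*
$$\int_0^\infty\Big(\chi(B)+\frac{w+|\dot B|}{\chi(B)}\Big)dt\le C(1+A).$$

*Proof.* Let $\tau_i\le\infty$ be the first time at which $a_i=A+4T$. Suppose that neuron $i$ is slow at time $t$, in the period begun at $t_k^i$. Then $a_i(t_k^i)<A$ by (9) and (13). Since $\dot a_i\le4$ and $t-t_k^i<T$, we get $t<\tau_i$. Hence $w\le\sum_iw_i$, where $w_i=u_i\mathbf 1_{\{t<\tau_i\}}$.

Let $\beta_i$ solve $\dot\beta_i=w_i-\chi(\beta_i)^2$ with $\beta_i(0)=1$. It is positive, it equals $b_i$ before $\tau_i$, and
$$\frac d{dt}\Phi(\beta_i)=\frac{w_i}{\chi(\beta_i)}-\chi(\beta_i).\tag{14}$$
Whenever $b_i>1$, we have $\frac d{dt}\Phi(b_i)\le U/4=U\dot a_i/16$. Therefore $\Phi(b_i(t))\le\Phi(1)+Ua_i(t)/16$ for all $t$. Integrating (14) over $[0,t]$ and letting $t\uparrow\tau_i$ gives
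$$\int_0^\infty\frac{w_i}{\chi(\beta_i)}\,dt\le\Big(1+\frac U{16}\Big)(A+4T).$$
Integrating (14) over an arbitrary interval $[0,t]$, and using $\Phi\ge0$ and $\Phi(1)=1/2$, now gives
$$\int_0^\infty\chi(\beta_i)\,dt\le\frac12+\Big(1+\frac U{16}\Big)(A+4T).$$

Take $B=\sum_i\beta_i$. Monotonicity and subadditivity of $\chi$ yield
$$\chi(B)+\frac{w+|\dot B|}{\chi(B)}\le2\sum_i\Big(\chi(\beta_i)+\frac{w_i}{\chi(\beta_i)}\Big),$$
and the claim follows. ∎

We now transfer this bound from the slow neurons to the whole network.

**Proposition 3.** *The function $N=\big(v+\sum_i\chi(b_i)^2\big)^{1/2}$ satisfies*
$$\int_0^\infty N\,dt\le C_*(1+A),$$
*where $C_*$ depends only on the network, $h$ and $T$.*

*Proof.* Put $Z=E+c\sum_ib_i$. By (8), (11) and $u\le v$,
$$\dot Z\le-cN^2+Cw.\tag{15}$$
By subadditivity of $\chi$, followed by (7), (5) and (11),
$$\begin{aligned}\chi\big(\operatorname{dist}(Z,\mathcal C)\big)&\le\chi\big(\operatorname{dist}(L,\mathcal C)\big)+\chi(E-L)+\sum_i\chi(b_i)\\&\le CR+C\sqrt v+\sum_i\chi(b_i)\ \le\ C_1N.\end{aligned}\tag{16}$$

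The function $Z$ need not be monotone, and it may cross the levels in $\mathcal C$ repeatedly. We therefore desingularize all these levels at once, with $B$ as a moving regularization parameter. For $z\in\mathbb R$ and $\beta>0$, define
$$V(z,\beta)=\sum_{\ell\in\mathcal C}\int_0^{z-\ell}\frac{ds}{\chi(|s|+\beta)}=\sum_{\ell\in\mathcal C}\operatorname{sgn}(z-\ell)\big[\Phi(|z-\ell|+\beta)-\Phi(\beta)\big].$$
This function is $C^1$ and increasing in $z$. With $m=|\mathcal C|$, it satisfies
$$\frac1{\chi(\operatorname{dist}(z,\mathcal C))+\chi(\beta)}\le\partial_zV\le\frac m{\chi(\beta)},\qquad |\partial_\beta V|\le\frac m{\chi(\beta)},$$
and
$$|V(z,\beta)|\le\sum_{\ell\in\mathcal C}\Phi(|z-\ell|).\tag{17}$$
By (15) and (16),
$$\begin{aligned}\frac d{dt}V(Z,B)&\le-\frac{cN^2}{C_1N+\chi(B)}+m\,\frac{Cw+|\dot B|}{\chi(B)}\\&\le-\frac c{C_1}N+\frac c{C_1^2}\chi(B)+m\,\frac{Cw+|\dot B|}{\chi(B)}.\end{aligned}\tag{18}$$
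The second step uses $C_1^2N^2\ge(C_1N+\chi(B))(C_1N-\chi(B))$.

The initial value $Z(0)=L(x(0))+cn$ is bounded independently of $x(0)$, by Lemma 1. So (17) gives $V(Z(0),B(0))\le C$. Since $Z(t)\ge\inf L$, it also gives
$$V(Z(t),B(t))\ge V(\inf L,B(t))\ge-C.$$
Integrating (18) and applying Proposition 2 completes the proof. ∎

*Proof of Theorem 1.* Since $\sup r_i>2\kappa/\pi$, we can choose $h<\pi/(2\kappa)$ and $A$ satisfying (13). Because $\dot a_i=\chi(b_i)\le N$, Proposition 3 gives
$$a_i(t)\le C_*(1+A)\quad\text{for all }i,t.\tag{19}$$
By (9) and (R1), claim 1 holds with $\eta=\min_i1/r_i(C_*(1+A))$. Claim 2 follows from $\|\dot y\|+R\le CN$. Finally, $\sqrt u\le N$ is integrable, and (R2) supplies the other hypothesis of Lemma 3. This proves claim 3. ∎

### B. Size of the dwell time

**Theorem 2.** *Let Assumption 1 hold and let $0<h<\pi/(2\kappa)$.*

*(a) If $r_i\equiv1/h$, then Theorem 1 holds with $\eta=h$.*

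*(b) For each $T>0$ there is a constant $C$, depending only on the network, $h$ and $T$, with the following property. For every $\varepsilon>0$, the rate functions $r_i(a)=1/T+\varepsilon\log(1+a)$ give Theorem 1 with*
$$\frac1\eta=\max\Big\{\frac1T,\frac1h\Big\}+C\varepsilon.$$

*Proof.* Part (a) follows from Theorem 1 and (R1). For (b), choose $A\ge0$ with $r_i(A)=\max\{1/T,1/h\}$. By (19), $1+a_i(t)\le(1+C_*)(1+A)$. Therefore
$$r_i(a_i(t))\le r_i(A)+\varepsilon\log(1+C_*),$$
and $C_*$ does not depend on $\varepsilon$. ∎

**Remark 3.** The rule in (b) does not use $\kappa$. Its guaranteed sampling rate exceeds $\max\{1/T,1/h\}$ only by $O(\varepsilon)$. The constant depends on the constants of Lemma 2 and is not explicit. A small gain also slows the adaptation: since $a_i(t)\le4t$, a fixed increase of the rate takes a time at least exponential in $1/\varepsilon$.

### C. Convergence rates

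The rates (6) are those that the Łojasiewicz inequality gives for the continuous system (1). To retain them without knowing $\kappa$, replace (8) by
$$\dot a_i=\exp\Big(\frac t{1+a_i}\Big)u_i,\qquad a_i(0)=0.\tag{20}$$

**Theorem 3.** *Let Assumption 1, (9), (R1) and (R2) hold. Suppose that either*

*(a) law (8) is used and $r_i(0)>2\kappa/\pi$ for all $i$, or*

*(b) law (20) is used and every $r_i$ is unbounded.*

*Then (2) is completely stable. If (4) holds with exponent $\nu$ at the limit of a trajectory, that trajectory satisfies (6). In case (b) with $\nu=1/2$, the trajectory has a dwell time, which may depend on the trajectory.*

*Proof.* In case (b), $a_i(t)\le U\mathrm e^t$, so events do not accumulate. Proposition 1 therefore applies in both cases. We first show that
$$\int_0^\infty\mathrm e^{\delta t}w\,dt<\infty\quad\text{for some }\delta>0.\tag{21}$$

In case (a), take $h=T$, so that $w=0$. In case (b), fix any $h<\pi/(2\kappa)$. A neuron with unbounded $a_i$ is never slow after some finite time. A neuron with bounded $a_i$ has $\int_0^\infty\mathrm e^{\delta t}u_i\,dt<\infty$ whenever $\delta\le1/(1+\sup a_i)$, by (20). This proves (21).

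Following [16], [17], we add the tail of the perturbation to the energy. With the constant $C$ from (11), put
$$Z=E+C\int_t^\infty w+\mathrm e^{-\delta t},\qquad N^2=v+\mathrm e^{-\delta t}.$$
Then $\dot Z\le-\min\{2c,\delta\}N^2$. By (21), $\int_t^\infty w=O(\mathrm e^{-\delta t})$, so (11) gives the other hypotheses of Lemma 4. Lemmas 4 and 3 yield convergence and (6).

If $\nu=1/2$, Lemma 4 also gives $\int_0^\infty\mathrm e^{\delta't}u\,dt<\infty$ for some $\delta'>0$. If $a_i$ ever reaches $1/\delta'$ under (20), then $\dot a_i\le\mathrm e^{\delta't}u$ from that time on. Hence every $a_i$ is bounded, and (9) gives a dwell time. ∎

The exponent is $1/2$ wherever $L$ is analytic with nonsingular Hessian. It is also $1/2$ at every equilibrium of a symmetric cellular network, because $L$ is then piecewise quadratic; compare [22].

### D. Exclusion of Zeno behavior for the rule of Zheng et al.

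In this subsection the activations are logistic. Let $s_i$ be the time since the last event of neuron $i$. Under the rule of [6], the neuron fires when $s_i$ reaches $T$, or earlier if it would otherwise violate
$$|e_i|\le\gamma\Psi_i,\qquad \Psi_i=\frac{\mathrm e^{-d_is_i}\,\|F\|}{\big(\sum_j\mathrm e^{-2d_js_j}\big)^{1/2}}.\tag{22}$$
An event changes $\Psi$, and so may cause other neurons to fire at the same instant.

Let $p_-$ and $p_+$ be the infimum and supremum of $p_i(x_i(t))$ over all $i$ and $t$. The hypothesis of [6] is $\gamma^2<c(2-c)p_-/p_+$ for some $c\in(0,2)$. It implies
$$\gamma^2<p_-/p_+.\tag{23}$$
Let $K$ be a common global Lipschitz constant of $G$ and of $x\mapsto\nabla f(g(\Lambda x))$.

**Theorem 4.** *Let the activations be logistic, and let $T>0$ and $0<\gamma<1$. For every initial value, the rule of [6] has the dwell time*
$$\eta_0=\min\Big\{T,\ \frac{1-\gamma}K\log\Big(1+\frac{\gamma(1-\gamma)\mathrm e^{-d_{\max}T}}{5\sqrt n}\Big)\Big\}.$$
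*Every trajectory satisfying (23) converges to a point of $\mathcal S$.*

*Proof.* We use the ratio argument of [5], with an additional estimate for partial resets. If $x(0)\in\mathcal S$, then $x$ is constant, $e=0$, and only timeouts occur. So assume $x(0)\notin\mathcal S$.

Consider an interval $[0,t)$ containing finitely many events. There (22) gives $\|e\|\le\gamma\|F\|$, and hence
$$(1-\gamma)\|F\|\le\|G\|\le2\|F\|.$$
With $K'=K/(1-\gamma)$, we get $\|\dot G\|\le K'\|G\|$. Thus $\|G(x(s))\|\le\mathrm e^{K'(t-s)}\|G(x(t))\|$ for $s\le t$. In particular $G(x(t))\ne0$, and
$$|e_i(t)|\le K'\int_{t-s_i}^t\|G(x(s))\|\,ds\le(\mathrm e^{K's_i}-1)\,\|G(x(t))\|.\tag{24}$$

Suppose that a set $I$ of neurons, possibly empty, has already fired at the instant $t$. Let $F^-$ be the left limit of $F$, and let $F^+$ be its value after these resets. Then $F_j^+=G_j$ for $j\in I$, and $F_j^+=F_j^-$ otherwise. By the Cauchy–Schwarz inequality,
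$$\begin{aligned}(1-\gamma)\|F^-\|^2\le\langle F^-,G\rangle&=\sum_{j\in I}F_j^+F_j^-+\sum_{j\notin I}F_j^+G_j\\&\le\|F^+\|\big(\|F^-\|^2+\|G\|^2\big)^{1/2}\le\sqrt5\,\|F^+\|\,\|F^-\|.\end{aligned}$$
Hence $\|F^+\|\ge(1-\gamma)\|G\|/5$, and at every stage of the resets
$$\Psi_i\ge\frac{(1-\gamma)\mathrm e^{-d_{\max}T}}{5\sqrt n}\,\|G(x(t))\|.$$
An event before the timeout requires $|e_i|\ge\gamma\Psi_i$. By (24), this forces $s_i\ge\eta_0$. Induction over the events gives the dwell time and global existence.

Under (23), put $\mu=\gamma\sqrt{p_+/p_-}<1$. Then $\sum_ip_ie_i^2\le\mu^2u$. Hence $R\le2\sqrt u$, and (3) gives $\dot L\le-(1-\mu)u$. Apply Lemma 4 with $Z=L(x)$ and $N=\sqrt u$, and then Lemma 3. ∎

## IV. Discrete-Time Monitoring

Rule (10) requires a neuron to watch its synaptic input after the refractory period. This can be avoided by firing at the earliest permitted time:
$$t_{k+1}^i=t_k^i+1/r_i\big(a_i(t_k^i)\big).\tag{25}$$
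At an event, the neuron reads the single number $\partial_if(y)$ and schedules its next event. Until then it runs (2) and its adaptation law without any outside signal. In contrast with the prediction scheme of [6], an event at one neuron never makes another neuron reschedule.

**Corollary 1.** *Theorems 1–3 hold for the self-triggered rule (25). In the setting of Theorem 1, under either (10) or (25), every trajectory reaches $R(x)\le\epsilon$ after at most $n\big(1+l/(\eta\epsilon)\big)$ events, for each $\epsilon>0$.*

*Proof.* Under (25), condition (R1) holds with equality and (R2) is vacuous. Since $\int_0^\infty R\,dt\le l$, we have $R\le\epsilon$ at some time $t\le l/\epsilon$. By then each neuron has fired at most $1+l/(\eta\epsilon)$ times. ∎

## V. Examples

**Example 1 (no fixed refractory period suits all networks).** Take one logistic neuron with $\theta=0$ and $f(y)=\frac\omega2(y-\frac12)^2$. Let $\kappa=\lambda\omega/4>d$. The only equilibrium is $0$. Writing $x_k=x(t_k)$, we have
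$$x(t_k+s)=\mathrm e^{-ds}x_k-(1-\mathrm e^{-ds})\,\sigma(x_k),\qquad \sigma(x)=\frac\omega{2d}\tanh\frac{\lambda x}2,$$
up to the next event. The ratio $\sigma(x)/x$ decreases from $\kappa/d$ to $0$ as $|x|$ grows. Fix
$$h>h_c:=\frac1d\log\frac{\kappa+d}{\kappa-d}.$$

Then $(1-\mathrm e^{-dh})\kappa/d-\mathrm e^{-dh}>1$. So $|x_{k+1}|>|x_k|$ whenever $x_k$ is small and nonzero and $t_{k+1}-t_k\ge h$. If $t_k$ is the last event, then $x(t)\to-\sigma(x_k)$. Consequently, under *any* rule with dwell time $h$, a trajectory can converge to the equilibrium only if some sample $x_k$ is exactly zero.

Now use (R1) and (R2) with the constant refractory period $h$. Let $\bar x>0$ solve $(1-\mathrm e^{-dh})\sigma(\bar x)=\mathrm e^{-dh}\bar x$. If $0<x_k<\bar x$, then $-\bar x<x(t_k+h)<0$. At that time $F<0<G$, so $|e|>|F|$ and the neuron must fire. The case $-\bar x<x_k<0$ is symmetric.

Thus, for $0<|x(0)|<\bar x$, the samples alternate in sign and never vanish, and the trajectory does not converge. Since $\kappa h_c\to2$ as $\kappa/d\to\infty$, the constant $\pi/2$ in Theorem 2(a) cannot be replaced by any number greater than $2$.

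**Example 2 (high gain).** Take a logistic Hopfield network with $\Lambda=\lambda I$ and $\Omega\ne0$, so that $\kappa=\lambda\|\Omega\|/4$. The lower bound on inter-event times given in [6] is smaller than $\gamma/(\sqrt n\,\lambda\|\Omega\|)$.

Suppose that some coordinate of the trajectory vanishes at some time, and that some coordinate has modulus at least $1$ at some time. Then $p_+=\lambda/4$ and $p_-\le\lambda\mathrm e^{-\lambda}$, so (23) forces $\gamma<2\mathrm e^{-\lambda/2}$. The bound of [6] is therefore below
$$\frac{\mathrm e^{-\lambda/2}}{2\sqrt n\,\kappa}.$$
Theorem 2(a) allows every dwell time below $\pi/(2\kappa)$, a limit larger by the factor $\pi\sqrt n\,\mathrm e^{\lambda/2}$.

For fixed $\lambda$, every trajectory enters a fixed bounded box, so $p_+$ is bounded below independently of $x(0)$. On the other hand, $p_-\to0$ as $\|x(0)\|\to\infty$. Every fixed $\gamma$ thus violates (23) for all sufficiently large initial values. The constants of Theorem 1 are valid on all of $\mathbb R^n$.

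## VI. Conclusion

Under Assumption 1, a neuron needs only its own signals to choose its triggering times. One rule gives convergence from every initial value in every such network, with a dwell time that depends on the network but not on the initial value.

Two questions remain open. The largest constant that can replace $\pi/2$ in Theorem 2(a) lies between $\pi/2$ and $2$, and we have not determined it. When $\kappa$ is unknown, we obtain the uniform dwell time from law (8) and the Łojasiewicz rates from law (20). We do not know whether a single model-free law gives both.
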